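# Balance in Small Steps: From Nearest-Point Projections to Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaling an empirical distribution to match known marginals lowers the variance of the resulting estimates. Liu, Mehta, Pal, and Harchaoui (2024) quantified this effect with a non-asymptotic bound on the mean squared error. We give a short, elementary proof of their theorem. Balancing is a nearest-point projection in the $\ell_1$ norm, and conditional centering is one in the $\ell_\infty$ norm, so a single lemma controls both. As a result, on every sample, the balanced estimator is a sample mean plus a remainder that is quadratic in the sampling error. The proof needs no entropy or concentration inequality, and it removes the logarithmic factors from the bound.

## 1 Introduction

When data come in pairs, the distribution of each coordinate is often known far better than the joint distribution. Since Deming and Stephan (1940), statisticians have exploited this by alternately rescaling the rows and columns of the observed frequency table. The procedure is called raking, iterative proportional fitting, or Sinkhorn scaling. Liu et al. (2024) call it *data balancing*, identify it within several self-supervised learning methods, and bound its error after finitely many iterations. Their bound is the subject of this paper.

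Let $P$ be a probability measure on $\mathcal X\times\mathcal Y$, where $|\mathcal X|=|\mathcal Y|=m$. Its marginals $P_X$ and $P_Y$ are known and satisfy
$$p_\star:=\min\{\min_x P_X(x),\ \min_y P_Y(y)\}>0 .$$
Individual cells of $P$ may vanish. Let $P_n^{(0)}=P_n$ be the empirical measure of $n$ independent draws $(X_i,Y_i)$ from $P$, and set
$$
P_n^{(\ell)}(x,y):=P_n^{(\ell-1)}(x,y)\cdot
\begin{cases}
P_X(x)/P_{n,X}^{(\ell-1)}(x) & \ell\text{ odd},\\[2pt]
P_Y(y)/P_{n,Y}^{(\ell-1)}(y) & \ell\text{ even}.
\end{cases}\tag{1}
$$
Let $\mathcal S$ be the event that $P_n$ has no empty row or column. On $\mathcal S$, each step multiplies by positive factors, so all iterates are defined. Outside $\mathcal S$, we follow Liu et al. and put $P_n^{(\ell)}:=P_n$.

Write $\nu(g):=\sum_{x,y}g(x,y)\nu(x,y)$ for a signed measure $\nu$. Given $h:\mathcal X\times\mathcal Y\to\mathbb R$, the quantity $\varphi:=P(h)$ is estimated by $\varphi_n^{(k)}:=P_n^{(k)}(h)$. Theorem 1 of Liu et al. provides an absolute constant $C$ and a number $s\in[0,1)$ depending on $P$ such that, if $k\ge1$ and
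$$n\ge C\,[\log_2(2n/p_\star)+m\log(n+1)]/p_\star^2, \tag{2}$$
then
$$
\mathbb E\big[(\varphi_n^{(k)}-\varphi)^2\big]\le\frac{\sigma_0^2-\sigma_{\rm gap}^2}{n}+O\Big(\frac{s^k}{n}\Big)+\tilde O\Big(\frac{k^6}{n^{3/2}}\Big). \tag{3}
$$
Here $\sigma_0^2:=\operatorname{Var}_P(h)$, and $\sigma_{\rm gap}^2$ is the variance reduction, recalled in Sec. 3.

The difficulty is to keep the last term polynomial in $k$. The original proof uses the monotonicity of relative entropy along Sinkhorn iterates, Pinsker's inequality, the method of types, and Hoeffding's inequality. It also expands products of centering operators term by term, nests one error recursion inside another, and bounds the resulting terms separately on several events.

**Contributions.** In Sec. 2, we replace these tools by one lemma on alternating nearest points, applied twice. In Sec. 3, we write the error of the estimator in a form where each factor of the remainder is bounded directly by that lemma. One fourth moment then gives a two-sided estimate of the root mean squared error for all $n$ and $k$. This implies (3), including the explicit dependence on $m$, $p_\star$, and $h$ in the appendix of Liu et al. It also widens the range of iterations with negligible remainder from $k=o(n^{1/12})$ to $k=o(n^{1/6})$. Beyond the triangle and Cauchy–Schwarz inequalities, we use only the singular value decomposition of a matrix.

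## 2 Data Balancing and Nearest Points

After its first move, a sequence of alternating nearest points never lengthens its step. This holds in any norm, even when the projections are not contractions.

**Lemma 1.** *Let $A$ and $B$ be subsets of a normed space, both containing $0$. Let $z_0$ be any point. For $\ell\geq1$, let $z_\ell$ be a nearest point to $z_{\ell-1}$ in $A$ if $\ell$ is odd, and in $B$ if $\ell$ is even. Then, for all $\ell\ge1$,*
$$\|z_\ell-z_{\ell-1}\|\le2\|z_0\|\qquad\text{and}\qquad\|z_\ell\|\le2\ell\,\|z_0\|.$$

*Proof.* Put $d_\ell:=\|z_\ell-z_{\ell-1}\|$. Comparison with the point $0$ gives $d_1\le\|z_0\|$ and then $d_2\le\|z_1\|\le2\|z_0\|$. For $\ell\ge3$, comparison with $z_{\ell-2}$ gives $d_\ell\le d_{\ell-1}$. Finally, $\|z_\ell\|\le\|z_1\|+d_2+\dots+d_\ell$. ∎

**Example 1: Balancing in $\ell_1$.** Let $\|\nu\|_1$ be the sum of the absolute values of the entries of $\nu$, and define
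$$\Delta_\ell:=P_n^{(\ell)}-P,\qquad D:=\|\Delta_0\|_1 .$$
Work on $\mathcal S$. The relative marginal error corrected at step $\ell$ is
$$
e_\ell(x,y):=\begin{cases}\Delta_{\ell-1,X}(x)/P_X(x)&\ell\text{ odd},\\ \Delta_{\ell-1,Y}(y)/P_Y(y)&\ell\text{ even}.\end{cases}
$$
Read backward, the update (1) says $P_n^{(\ell-1)}=(1+e_\ell)P_n^{(\ell)}$, which has no random denominator. Equivalently,
$$\Delta_{\ell-1}-\Delta_\ell=e_\ell\,P_n^{(\ell)}. \tag{4}$$
Let $\ell$ be odd, so that $P_{n,X}^{(\ell)}=P_X$. For every signed measure $\nu$ with $\nu_X=0$,
$$
\|\Delta_{\ell-1}-\Delta_\ell\|_1=\|\Delta_{\ell-1,X}\|_1=\|(\Delta_{\ell-1}-\nu)_X\|_1\le\|\Delta_{\ell-1}-\nu\|_1 .
$$
Thus $\Delta_\ell$ is a nearest point to $\Delta_{\ell-1}$ in $\{\nu:\nu_X=0\}$. The first equality also shows that $p_\star\|e_\ell\|_\infty\le\|\Delta_{\ell-1}-\Delta_\ell\|_1$. Even steps are symmetric, so Lemma 1 gives
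$$\|\Delta_\ell\|_1\le2\ell D\qquad\text{and}\qquad\|e_\ell\|_\infty\le 2D/p_\star\qquad(\ell\ge1). \tag{5}$$

**Example 2: Centering in $\ell_\infty$.** Define the conditional mean and centering operators by
$$[\mu_Xg](x,y):=\sum_{y'}g(x,y')\frac{P(x,y')}{P_X(x)},\qquad \mathcal C_X:=I-\mu_X,$$
and define $\mu_Y$ and $\mathcal C_Y$ symmetrically. Then $\mathcal C_Xg\in\ker\mu_X$, and for every $f\in\ker\mu_X$,
$$\|g-\mathcal C_Xg\|_\infty=\|\mu_X(g-f)\|_\infty\le\|g-f\|_\infty .$$
Thus $\mathcal C_Xg$ is a nearest point to $g$ in $\ker\mu_X$, and likewise for $Y$.

Let $(\mu_\ell,\mathcal C_\ell)$ mean $(\mu_X,\mathcal C_X)$ for odd $\ell$ and $(\mu_Y,\mathcal C_Y)$ for even $\ell$. For a fixed $k\ge1$, set
$$h_k:=h,\qquad h_{\ell-1}:=\mathcal C_\ell h_\ell\quad(\ell=k,\dots,1).$$
Lemma 1, applied to the sequence $h_k,h_{k-1},\dots,h_0$, gives
$$\|h_\ell\|_\infty\le2k\|h\|_\infty\qquad(0\le\ell\le k). \tag{6}$$

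## 3 Theoretical Analysis of the Balanced Estimator

We first compare the estimator with a sample mean, and then compute the variance of that mean.

**Preliminaries.** The relevant sample mean is that of $h_0=\mathcal C_1\cdots\mathcal C_kh$. Put $\sigma_k^2:=\operatorname{Var}_P(\mathcal C_1\cdots\mathcal C_kh)$, and define the remainder $R$ by
$$\varphi_n^{(k)}-\varphi=\Delta_0(h_0)+R. \tag{7}$$
Since $h_0$ is deterministic, $\mathbb E[\Delta_0(h_0)^2]=\sigma_k^2/n$.

**From Nearest Points to a Quadratic Remainder.** Work on $\mathcal S$. For any function $g$, the definitions of $e_\ell$ and $\mu_\ell$ give $P(e_\ell g)=\Delta_{\ell-1}(\mu_\ell g)$. Substituting $P_n^{(\ell)}=P+\Delta_\ell$ in (4), we get
$$
\Delta_\ell(g)=\Delta_{\ell-1}(g)-P(e_\ell g)-\Delta_\ell(e_\ell g)=\Delta_{\ell-1}(\mathcal C_\ell g)-\Delta_\ell(e_\ell g).
$$
With $g=h_\ell$, these identities telescope to
$$R=-\sum_{\ell=1}^k\Delta_\ell(e_\ell h_\ell). \tag{8}$$
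The three factors in each summand are exactly those bounded in (5) and (6). This leads to the main estimate, whose proof is completed in Appx. B.1.

**Theorem 2.** *For all $n\ge1$ and $k\ge1$, and for every sample,*
$$|R|\le\frac{8k^3\|h\|_\infty}{p_\star}\,\|P_n-P\|_1^2. \tag{9}$$
*Consequently,*
$$
\left|\sqrt{\mathbb E\big[(\varphi_n^{(k)}-\varphi)^2\big]}-\frac{\sigma_k}{\sqrt n}\right|\le\frac{14\,m^2k^3\|h\|_\infty}{p_\star\,n}. \tag{10}
$$

**From Singular Values to Variance Reduction.** Write $\langle f,g\rangle:=P(fg)$. Take a singular value decomposition of the matrix $P(x,y)/\sqrt{P_X(x)P_Y(y)}$, and divide its left and right singular vectors by $\sqrt{P_X}$ and $\sqrt{P_Y}$, respectively. This produces orthonormal bases $(\alpha_j)$ of $\mathbf L^2(P_X)$ and $(\beta_j)$ of $\mathbf L^2(P_Y)$ with
$$\langle\alpha_i,\beta_j\rangle=s_j\mathbf 1\{i=j\},\qquad s_1\ge\dots\ge s_m\ge0. \tag{11}$$
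By Cauchy–Schwarz, $s_j\le1$. The vectors $\sqrt{P_X}$ and $\sqrt{P_Y}$ form a singular pair with value $1$, so we may take $\alpha_1=\beta_1=1$.

Let $\bar h:=h-P(h)$, $u_j:=\langle\bar h,\alpha_j\rangle$, and $v_j:=\langle\bar h,\beta_j\rangle$. Let $J:=\{j:s_j<1\}$ and $\rho:=\max_{j\in J}s_j$, with $\rho:=0$ if $J$ is empty. Define
$$\sigma_{\rm gap}^2:=\sum_{j=2}^mu_j^2+\sum_{j\in J}\frac{(v_j-s_ju_j)^2}{1-s_j^2}. \tag{12}$$
Under the spectral gap condition $s_2<1$ of Liu et al., this is their formula and $\rho=s_2$. We do not need that condition. The following identity is proved in Appx. A.

**Proposition 3.** *Let $k\ge1$. Put $w_j:=v_j-s_ju_j$ if $k$ is odd and $w_j:=u_j-s_jv_j$ if $k$ is even. Then, with $0^0=1$,*
$$
\sigma_k^2-(\sigma_0^2-\sigma_{\rm gap}^2)=\sum_{j\in J}s_j^{2k-2}\,\frac{w_j^2}{1-s_j^2}\le\rho^{2k-2}\sigma_{\rm gap}^2 .
$$

In particular, $\sigma_0^2-\sigma_k^2$ equals $\sum_ju_j^2$ for $k=1$ and is at least $(1-\rho^2)\sigma_{\rm gap}^2$ for $k\ge2$. It is therefore positive whenever $\mu_Xh$ is not constant, and so is $\sigma_{\rm gap}^2$. Squaring (10) now yields the theorem of Liu et al.; see Appx. B.1.

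**Corollary 4.** *Let $k\ge1$ and $n\ge m^2$. The latter holds under (2) with any $C\ge1$. With $K:=224\,m^3\|h\|_\infty^2/p_\star^2$,*
$$
\mathbb E\big[(\varphi_n^{(k)}-\varphi)^2\big]\le\frac{\sigma_k^2}{n}+\frac{Kk^6}{n^{3/2}}
\le\frac{\sigma_0^2-\sigma_{\rm gap}^2}{n}+\frac{\rho^{2k-2}\sigma_{\rm gap}^2}{n}+\frac{Kk^6}{n^{3/2}}. \tag{13}
$$
*Hence (3) holds with $s=\rho$ if $\rho>0$, and with any $s\in(0,1)$ if $\rho=0$.*

Liu et al. use the symbol $\sigma_{\rm gap}^2$ both for $\sigma_0^2-\sigma_k^2$ and for its limit (12). The two inequalities in (13) cover both readings. Appx. B.2 checks that (13) also implies the explicit form of their bound. Finally, (10) and Proposition 3 show that, for fixed $P$ and $h$,
$$n\,\mathbb E\big[(\varphi_n^{(k)}-\varphi)^2\big]\to\sigma_0^2-\sigma_{\rm gap}^2\qquad\text{when }k\to\infty\text{ and }k=o(n^{1/6}).$$

**Related Work.** The closest work is Liu et al. (2024). The theorem, the expansion around $\mathcal C_1\cdots\mathcal C_kh$, and the singular value formula for the variance reduction are theirs. Our identity (8) is a rearrangement of their recursion. Recursive linearization of raking goes back at least to Bankier (1986). Bickel et al. (1991) studied asymptotically efficient estimation with known marginals. Albertus and Berthet (2019) obtained Gaussian approximations for general sequences of partitions, with constants that grow exponentially in the number of iterations.

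The geometric ingredients are also classical. The monotonicity of step lengths in Lemma 1 is a standard observation about alternating nearest-point maps; see Cheney and Goldstein (1959) for the Hilbert space setting. The monotonicity of the $\ell_1$ marginal error appears in the analysis of proportional fitting by Pukelsheim and Simeone (2009) and Pukelsheim (2014). He (2026) derives it, as in Example 1, from the fact that a step moves the table by exactly the marginal error. Appx. A uses the Jordan decomposition of two subspaces into lines and planes (see Halmos, 1969), and the resulting geometric rate is the usual one for alternating projections (Kayalar and Weinert, 1988). Our contribution is to apply the nearest-point argument to both measures and test functions, and to combine it with (8) to obtain the deterministic bound (9).

## 4 Conclusion

The variance reduction theorem for data balancing follows from a bound on step lengths, a telescoping identity, and a fourth moment. Plane geometry then identifies the limiting variance. Since (9) holds for every sample, it remains available for dependent observations. We have not tried to optimize the powers of $k$ and $m$, and we have not treated the separate extension of Liu et al. to misspecified marginals.

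# Appendix

## A Centering Operators and the Limiting Variance

In this section, $\|\cdot\|$ is the norm of $\mathbf L^2(P)$. In that space, $\mu_X$ and $\mu_Y$ are the orthogonal projections onto the spans of $(\alpha_j)$ and $(\beta_j)$, respectively.

*Proof of Proposition 3.* By (11), the spaces $E_j:=\operatorname{span}\{\alpha_j,\beta_j\}$ are mutually orthogonal. On $E_j$, the operator $\mathcal C_X$ removes the component along $\alpha_j$, and $\mathcal C_Y$ removes the component along $\beta_j$. Write $\bar h=h_\perp+\sum_ja_j$, where $a_j\in E_j$ and $h_\perp$ is orthogonal to every $E_j$. Both operators fix $h_\perp$.

If $j\notin J$, then $\alpha_j=\beta_j$. Both operators annihilate $a_j$, and $\|a_j\|^2=u_j^2$.

If $j\in J$, then $E_j$ is a plane. In it, $\mathcal C_X$ and $\mathcal C_Y$ project onto the lines spanned by the unit vectors
$$\frac{\beta_j-s_j\alpha_j}{\sqrt{1-s_j^2}}\qquad\text{and}\qquad\frac{\alpha_j-s_j\beta_j}{\sqrt{1-s_j^2}},$$
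respectively. Taking inner products with $a_j$ gives
$$\|a_j\|^2=u_j^2+\frac{(v_j-s_ju_j)^2}{1-s_j^2},\qquad\|\mathcal C_ka_j\|^2=\frac{w_j^2}{1-s_j^2}.$$
The two unit vectors have inner product $-s_j$. So, after $\mathcal C_k$ is applied, each of the remaining $k-1$ projections multiplies the length by $s_j$.

The function $\mathcal C_1\cdots\mathcal C_kh=\mathcal C_1\cdots\mathcal C_k\bar h$ has mean zero, and $u_1=0$. Summing over the orthogonal pieces gives
$$
\sigma_{\rm gap}^2=\sum_j\|a_j\|^2=\sigma_0^2-\|h_\perp\|^2,\qquad
\sigma_k^2=\|h_\perp\|^2+\sum_{j\in J}s_j^{2k-2}\|\mathcal C_ka_j\|^2 .
$$
This proves the identity. The inequality follows from $\|\mathcal C_ka_j\|\le\|a_j\|$. ∎

## B Statistical Analysis of the Remainder

### B.1 Proof of Main Results

*Proof of Theorem 2.* On $\mathcal S$, inserting (5) and (6) into (8) gives
$$
|R|\le\sum_{\ell=1}^k\|\Delta_\ell\|_1\|e_\ell\|_\infty\|h_\ell\|_\infty\le k\cdot2kD\cdot\frac{2D}{p_\star}\cdot2k\|h\|_\infty ,
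$$
which is (9). Outside $\mathcal S$, some row or column is empty, so $D\ge p_\star$. In this case $\Delta_k=\Delta_0$, and (6) gives
$$|R|=|\Delta_0(h-h_0)|\le3k\|h\|_\infty D\le3k\|h\|_\infty D^2/p_\star .$$
Thus (9) holds for every sample.

To bound $\mathbb E D^4$, regard $W_i:=\delta_{(X_i,Y_i)}-P$ as vectors in $\mathbb R^{m^2}$, with Euclidean norm $|\cdot|$. They are independent and centered, with $|W_i|^2\le2$ and $\mathbb E|W_i|^2=1-|P|^2\le1$. Expand
$$\mathbb E\Big|\sum_iW_i\Big|^4=\sum_{a,b,c,d}\mathbb E\big[(W_a\cdot W_b)(W_c\cdot W_d)\big].$$
A term vanishes if some index occurs exactly once. The $n$ terms with four equal indices are each at most $2$. The $3n(n-1)$ terms with two distinct pairs are each at most $1$, by Cauchy–Schwarz and independence. The sum is therefore at most $3n^2$. Since $D\le\frac mn|\sum_iW_i|$, we obtain $\mathbb ED^4\le3m^4/n^2$.

By (7), the triangle inequality in $L^2$, and (9), the left side of (10) is at most
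$$\sqrt{\mathbb ER^2}\le\frac{8k^3\|h\|_\infty}{p_\star}\cdot\frac{\sqrt3\,m^2}{n}.$$
This proves (10), because $8\sqrt3<14$. ∎

*Proof of Corollary 4.* Condition (2) with $C\geq1$ gives $n\ge p_\star^{-2}\ge m^2$. Since $\sigma_k\le\sigma_0\le\|h\|_\infty$, squaring the upper bound in (10) gives
$$
\mathbb E\big[(\varphi_n^{(k)}-\varphi)^2\big]\le\frac{\sigma_k^2}{n}+\frac{28\,m^2k^3\|h\|_\infty^2}{p_\star n^{3/2}}+\frac{196\,m^4k^6\|h\|_\infty^2}{p_\star^2n^2}.
$$
When $\sqrt n\ge m$, the last two terms sum to at most $Kk^6/n^{3/2}$. Proposition 3 gives the second inequality in (13). For the stated choice of $s$, we have $\rho^{2k-2}\le s^{k-1}=O(s^k)$, which gives (3). ∎

### B.2 Comparison with the Explicit Bound

Under (2), the explicit bound in Appendix D.4 of Liu et al. is $\sigma_k^2/n+CB/n^{3/2}$, where $C$ is an absolute constant and
$$
B=\frac{m^2k^4\|h\|_\infty^2}{p_\star^2}\,\sqrt{\log\frac{2n}{p_\star}}\,\Big(\log_2\frac{2n}{p_\star}+m\log(n+1)\Big)^{2-\mathbf 1\{k=1\}}\Big(\log\frac{2mkn}{p_\star}+\frac{(k-1)^2}{p_\star^2}\Big).
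$$
The last three factors are at least $\sqrt{\log2}$, $m\log2$, and $k^2/4$, respectively. Hence $B\ge m^3k^6\|h\|_\infty^2/(8p_\star^2)$, that is, $Kk^6\le1792\,B$. Corollary 4 therefore implies their bound with $C=1792$, uniformly in $P$, $h$, $m$, $n$, and $k$.

### B.3 Unequal Support Sizes

If $|\mathcal X|\ne|\mathcal Y|$, let $m$ be the larger size. The proof of Theorem 2 is unchanged, since the table has at most $m^2$ cells. In Appx. A, each unpaired basis vector spans a line that one centering operator annihilates and the other fixes. Proposition 3 then holds with $s_j=0$ and the missing coordinate $u_j$ or $v_j$ set to zero for these indices. Corollary 4 follows as before.
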